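\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ALT}{\mathit{ALT}}
\newcommand{\GAU}{\mathit{GAU}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}

\begin{document}

\title{The asymptotically optimal number of bits\\ for monotone rejection sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trial of rejection sampling can be settled after reading finitely many binary digits of the proposed point. Let $\calB(n)$ be the expected number of digits read by the best algorithm on the worst increasing function of $n$ variables. Langevin and Waese-Perlman proved that $n+1\le\calB(n)\le2(n+1)^2$. We prove that $\calB(n)\sim\frac12n\log_2n$, and we locate the next term to within one percent: for all large $n$, the difference $\calB(n)-\frac12n\log_2n$ lies between $2.001n$ and $2.021n$. In the worst case, our algorithm reads asymptotically half as many bits as the alternating algorithm. We also show that $\calB(1)=5$.
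\end{abstract}

\section{Introduction}

Suppose that $d$ numbers are drawn independently and uniformly from the unit interval, and that we pay for each binary digit we look at. We would like to know for certain whether their sum exceeds $d/2$. Reading $k$ digits of every number confines the sum to an interval of length $d2^{-k}$. The sum is typically at distance of order $\sqrt d$ from $d/2$, so about $\frac12\log_2d$ digits per number should settle the matter.

Now replace the sum by any other quantity that increases with each of the $d$ numbers. Reading the numbers at equal speed can become twice as expensive. We will see that this loss is avoidable. If we read more digits from the numbers that turn out to be close to $0$ or $1$, then about $\frac12\log_2d+2$ digits per number are always enough on average, and for some questions they are needed. Questions of this kind arise in every trial of rejection sampling from an increasing density.

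\subsection{Rejection sampling}

Let $f:[0,1)^n\to[0,1)$ have positive integral. Von Neumann's method \cite{von} draws independent uniform numbers $X_1,\ldots,X_{n+1}$, accepts $(X_1,\ldots,X_n)$ if $X_{n+1}<f(X_1,\ldots,X_n)$, and otherwise starts again. The accepted point has density proportional to $f$.

Measuring the cost of a generator in fair bits goes back to Knuth and Yao \cite{ky}. Devroye and Gravel \cite{dg} implemented rejection sampling in that model by halving all coordinates simultaneously. Langevin and Waese-Perlman \cite{lw} allowed the algorithm to choose the coordinate from which each bit is taken, and asked for the best choice when $f$ is increasing. We work in their model.

\subsection{The setup}

Throughout, $d=n+1$ and $X=(X_1,\ldots,X_d)$ is uniform on the unit cube. Let $\calF_n$ be the set of functions $[0,1)^n\to[0,1)$ that are nondecreasing in every coordinate.

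An algorithm knows $f$. At each step it chooses a coordinate, using only the bits seen so far, and reveals the first unread bit of that coordinate. This is called a \emph{cut}. The points compatible with the revealed bits form the \emph{feasible set} $J_1\times\cdots\times J_d$. Each side $J_i$ is a dyadic interval $[a2^{-k},(a+1)2^{-k})$, whose \emph{depth} $k$ is the number of bits read from $X_i$. We say that $f$ \emph{crosses} a box if the parts of the box above and below the graph of $f$ both have positive measure. An algorithm may halt exactly when its feasible set is not crossed. We write $\calA_n$ for the set of algorithms and $|A(f)|$ for the number of cuts that $A$ makes on $f$ and $X$.

In Sections \ref{ub} and \ref{lb} we replace $X_d$ by $1-X_d$, which almost surely just complements its bits. The acceptance region becomes
\begin{equation}\label{eq:U}
U=\{x\in(0,1)^d: f(x_1,\ldots,x_n)+x_d>1\}.
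\end{equation}
This is an \emph{up-set}: increasing coordinates of a point of $U$ keeps it in $U$. A box $B$ is crossed if and only if $B\cap U$ and $B\setminus U$ both have positive measure.

\subsection{The problem and our results}

The quantity introduced in \cite{lw} is
\[
\calB(n)=\inf_{A\in\calA_n}\sup_{f\in\calF_n}\E|A(f)|.
\]
That paper proves $n+1\le\calB(n)\le2(n+1)^2$. It leaves open the order of growth and the values for small $n$. Its upper bound comes from the algorithm $\ALT_n$, which cuts the coordinates cyclically, through the estimate
\begin{equation}\label{eq:alt}
\E|\ALT_n(f)|\le d\sum_{k\ge0}\left(1-(1-2^{-k})^d\right).
\end{equation}
Each summand lies between $1-\exp(-d2^{-k})$ and $\min(1,d2^{-k})$, so the right side is $d\log_2d+O(d)$. Thus $\calB(n)\le n\log_2n+O(n)$ is implicit in \cite{lw}, and we regard it as the upper bound to beat. The proof of \eqref{eq:alt} counts crossed grid cells along diagonals. Related counts appear in work on downsampling \cite{hy} and on weak antichains \cite{empr}.

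Our main result is that, for all sufficiently large $n$,
\begin{equation}\label{eq:main}
\boxed{\;2.001\,n\le\calB(n)-\tfrac12n\log_2n\le2.021\,n.\;}
\end{equation}
The upper bound follows from Theorem \ref{ub:thm} in Section \ref{ub}, and the lower bound from Theorem \ref{lb:thm} in Section \ref{lb}. These theorems also give, for every $n\ge1$,
\[
0\le\calB(n)-\tfrac12d\log_2d\le2.021\,d+21\sqrt{d\ln(ed)}.
\]
In Section \ref{one} we prove that $\calB(1)=5$.

One earlier statement needs comment. The analysis leading to Theorem 3 of \cite{dg} (arXiv version) gives $4(n+1)$ expected bits per trial for monotone densities, which is incompatible with \eqref{eq:main}. It relies on the graph meeting at most a fraction $2\cdot2^{-k}$ of the cells of side $2^{-k}$. That count does not hold in general dimension: the example at the end of Section \ref{ub} crosses a fraction $1-(1-2^{-k})^d$.

\subsection{Preliminary results}

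Let $Z$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The Gaussian isoperimetric function is $I(x)=\varphi(\Phi^{-1}(x))$, with $I(0)=I(1)=0$. We have $(\Phi^{-1})'=1/I$ and $I'=-\Phi^{-1}$, so $I$ is concave. Moreover,
\begin{equation}\label{eq:ent}
-\int_0^1\log_2I(x)\,dx=\tfrac12\log_2(2\pi e)<2.0471,
\end{equation}
and for $0<x<1$,
\begin{equation}\label{eq:mills}
\frac{I(x)}{\min(x,1-x)}\le1+|\Phi^{-1}(x)|.
\end{equation}
Indeed, for $y\ge0$ the derivative of $-\varphi(y)/(1+y)$ is at most $\varphi(y)$. Integration gives $\varphi(y)/(1+y)\le1-\Phi(y)$, and \eqref{eq:mills} follows by symmetry.

Both of our bounds involve the function $\Lambda:(0,\infty)\to\R$ that interpolates $-\log_2w$ linearly between powers of two:
\[
\Lambda(w)=k+1-2^kw\quad(2^{-k}\le w\le2^{1-k},\ k\in\mathbb Z).
\]
It is convex and decreasing, and $\Lambda(w)\ge-\log_2w$. Since $|w\Lambda'(w)|\le2$,
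\begin{equation}\label{eq:lip}
\Lambda(we^{-a})\le\Lambda(w)+2a\qquad(a\ge0).
\end{equation}
If $V$ is uniform on $[\frac12,1]$, then
\begin{equation}\label{eq:round}
\E\lceil\log_2(V/w)\rceil=\Lambda(w),
\end{equation}
because for $2^{-k}\le w<2^{1-k}$ the ceiling equals $k-1$ with probability $2^kw-1$ and equals $k$ otherwise. We can also write
\begin{equation}\label{eq:rho}
\Lambda(w)=-\log_2w+\rho(\log_2w),
\end{equation}
where $\rho$ is the nonnegative Lipschitz function of period one with $\rho(\theta)=1+\theta-2^\theta$ on $[0,1]$.

\begin{pro}\label{pro:mean}
For every $w>0$,
\[
-0.02647\le\E\Lambda(2w|Z|)+\log_2w\le-0.02618.
\]
\end{pro}

\begin{proof}
The mean of $\rho$ is $\bar\rho=\frac32-\frac1{\ln2}=0.05730\ldots$. Its Fourier series converges absolutely, and its coefficients have modulus at most $\bar\rho$. The standard identities $\E|Z|^{iy}=2^{iy/2}\Gamma(\frac{1+iy}2)/\sqrt\pi$ and $|\Gamma(\frac12+iy)|^2=\pi/\cosh(\pi y)$ give, for integers $m$,
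\[
\left|\E e^{2\pi im\log_2|Z|}\right|=\cosh\Big(\frac{\pi^2m}{\ln2}\Big)^{-1/2}\le\sqrt2\,q^{|m|},
\]
where $q=\exp(-\pi^2/(2\ln2))<0.00081$. Hence, for all real $s$,
\[
|\E\rho(s+\log_2|Z|)-\bar\rho|\le\frac{2\sqrt2\,\bar\rho\,q}{1-q}<0.00014.
\]
Also $\E\ln|Z|=-(\gamma+\ln2)/2$, where $\gamma$ is Euler's constant. By \eqref{eq:rho}, the quantity to be estimated is within $0.00014$ of
\[
-1-\E\log_2|Z|+\bar\rho=1-\frac{2-\gamma}{2\ln2}=-0.02632\ldots.\qedhere
\]
\end{proof}

Finally, we use the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{mas}. If $\hat F$ is the empirical distribution function of $d$ independent samples from a distribution function $F$, then $\PR(\sup|\hat F-F|>z)\le2e^{-2dz^2}$ for all $z>0$. Integrating over $z$ gives
\begin{equation}\label{eq:dkw}
\E\sup|\hat F-F|\le\sqrt{\pi/(2d)}.
\end{equation}

\section{An upper bound for $\calB(n)$}\label{ub}

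Our algorithm tries to keep the sides of the feasible set equally long after the change of variable $\Phi^{-1}$. Choosing cell lengths through a change of variable is the classical idea of companding in quantization \cite{ben}. For a dyadic interval $J$, put
\[
\omega(J)=\frac{|J|}{\inf_JI},
\]
which is infinite when $J$ has $0$ or $1$ as an endpoint.

The algorithm $\GAU_n$ uses weights $V_1,\ldots,V_d\in[\frac12,1]$. While its feasible set $J_1\times\cdots\times J_d$ is crossed, it cuts the first coordinate $i$ that maximizes $V_i\,\omega(J_i)$.

The weights smooth out the effect of lengths being powers of two. In the analysis they are uniform on $[\frac12,1]$, independent of each other and of $X$. For each $f$, some fixed choice of weights does at least as well as the average. Algorithms may depend on $f$, so a bound on this average is a bound on $\calB(n)$, and no random bits are spent on the weights.

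We first bound the probability that a cell of a random grid is crossed. The factor $\sqrt d$ is analogous to the bound on the total influence of a monotone Boolean function \cite{bt}. The proof compares each coordinate with a pair of shifted Gaussians and then takes products, a device familiar from Gaussian differential privacy \cite{drs}.

\begin{pro}\label{ub:cross}
Consider a random partition of $(0,1)$ into dyadic intervals with endpoints in $(0,1)$, and let $[l(x),r(x))$ be the interval containing $x$. Suppose that
\begin{equation}\label{eq:hyp}
\Phi^{-1}(\E r(x))-\Phi^{-1}(\E l(x))\le t\quad(0<x<1).
\end{equation}
Partition the $d$ axes by independent copies of this partition, independently of $X$. For every $f\in\calF_n$, the box containing $X$ is crossed with probability at most $\PR(2|Z|/\sqrt d\le t)$.
\end{pro}

\begin{proof}
Let $L$ and $R$ be the lower and upper corners of the box. If it is crossed, then $R\in U$ and $L\notin U$. Since $L\in U$ implies $R\in U$, the probability of crossing is at most $\PR(R\in U)-\PR(L\in U)$.

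Each of $L$ and $R$ has independent, identically distributed coordinates. On the first axis, $L_1\le x$ is equivalent to $X_1<r(x)$, and $R_1\le x$ is equivalent to $X_1<l(x)$. The two marginal distribution functions are therefore
\[
F_L(x)=\E r(x),\qquad F_R(x)=\E l(x).
\]
Let $g_L(y)=\min\{x\in(0,1):F_L(x)\ge\Phi(y)\}$, and define $g_R$ likewise. By \eqref{eq:hyp}, $F_L(x)\ge\Phi(y+t)$ implies $F_R(x)\ge\Phi(y)$. Thus $g_R(y)\le g_L(y+t)$.

Apply these maps coordinatewise to a standard Gaussian vector $Y\in\R^d$. Then $g_L(Y)$ has the law of $L$, and $g_R(Y)$ has the law of $R$. Set $U'=\{y\in\R^d:g_L(y)\in U\}$ and $\mathbf1=(1,\ldots,1)$. As $U$ is an up-set,
\begin{multline*}
\PR(R\in U)-\PR(L\in U)\\
\le\PR(Y+t\mathbf1\in U')-\PR(Y\in U').
\end{multline*}
The right side is at most the total variation distance between the laws of $Y+t\mathbf1$ and $Y$. This distance is $2\Phi(t\sqrt d/2)-1$.
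\end{proof}

For $x\in(0,1)$, $v\in[\frac12,1]$ and $t>0$, let $J(x,v,t)$ be the largest dyadic interval $J\ni x$ with $v\,\omega(J)\le t$. It exists because $\omega$ decreases to zero along the dyadic intervals containing $x$. Let $K(x,v,t)$ be its depth. For fixed $v$ and $t$, these intervals partition $(0,1)$ and have their endpoints in $(0,1)$.

\begin{pro}\label{ub:part}
If $V$ is uniform on $[\frac12,1]$, the partition into the intervals $J(x,V,t)$ satisfies \eqref{eq:hyp}. Moreover, for all $x,v,t$ as above,
\begin{equation}\label{eq:depth}
K(x,v,t)\le\left\lceil\log_2\frac{v\,e^{2t(1+|\Phi^{-1}(x)|)}}{t\,I(x)}\right\rceil.
\end{equation}
\end{pro}

\begin{proof}
Fix $x$ and let $J=J(x,\frac12,t)$, so that $t/\omega(J)\ge\frac12$. The interval $J(x,V,t)$ is contained in $J$. It equals $J$ when $V\le t/\omega(J)$, an event of probability $q\le2t/\omega(J)-1$. Otherwise its length is at most $|J|/2$. Therefore
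\[
\E r(x)-\E l(x)\le\frac{1+q}2|J|\le t\inf_JI.
\]
Both $\E l(x)$ and $\E r(x)$ lie in the closure of $J$, where the derivative of $\Phi^{-1}$ is at most $1/\inf_JI$. This proves \eqref{eq:hyp}.

Next, $K=K(x,v,t)\ge1$ since $\omega([0,1))=\infty$. Let $J'$ be the dyadic interval of length $h=2^{1-K}$ containing $x$, and let $\mu=\min(x,1-x)$. Concavity gives $I(z)\ge I(x)z/x$ for $z\le x$, and $I(z)\ge I(x)(1-z)/(1-x)$ for $z\ge x$. Together with $v\,\omega(J')>t$, this yields
\[
vh>t\inf_{J'}I\ge tI(x)(1-h/\mu).
\]
Rearranging, and then using \eqref{eq:mills} and $v\ge\frac12$, we get
\[
2^{K-1}<\frac v{tI(x)}+\frac1\mu\le\frac{v\,\big(1+2t(1+|\Phi^{-1}(x)|)\big)}{tI(x)}.
\]
As $K$ is an integer and $1+a\le e^a$, \eqref{eq:depth} follows.
\end{proof}

\begin{thm}\label{ub:thm}
For every $n\ge1$ and $f\in\calF_n$,
\[
\E|\GAU_n(f)|\le\tfrac12d\log_2d+2.02092\,d+21\sqrt{d\ln(ed)}.
\]
Consequently, $\calB(n)$ obeys the same bound.
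\end{thm}

\begin{proof}
Write $N=|\GAU_n(f)|$ and $B_t=\prod_iJ(X_i,V_i,t)$. Suppose that the feasible set strictly contains $B_t$. Its sides that agree with those of $B_t$ have $V_i\,\omega(J_i)\le t$, and its other sides have $V_i\,\omega(J_i)>t$. The next cut is made on one of the latter, so the new feasible set still contains $B_t$. Hence the algorithm reaches $B_t$ unless it halts earlier, and
\begin{equation}\label{eq:NK}
N\le\sum_{i=1}^dK(X_i,V_i,t)\quad\text{if $B_t$ is not crossed.}
\end{equation}

Let $T^*=\sup\{t>0:B_t\text{ is not crossed}\}$, with $\sup\emptyset=0$. The boxes $B_t$ shrink as $t$ decreases, so $B_t$ is not crossed for any $t<T^*$. Propositions \ref{ub:cross} and \ref{ub:part} give
\[
\PR(T^*<t)\le\PR(2|Z|/\sqrt d<t)\qquad(t>0).
\]
By this stochastic domination, after enlarging the probability space there is a variable $T\le T^*$ with the law of $2|Z|/\sqrt d$. It need not be independent of $X$ or the weights, so we estimate the sum in \eqref{eq:NK} for all $t$ at once.

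For $u>0$, define
\begin{align*}
Q(u)&=\sum_{i=1}^d\left\lceil\log_2\frac{V_i}{uI(X_i)}\right\rceil,\\
G(u)&=\int_0^1\Lambda(uI(x))\,dx.
\end{align*}
By \eqref{eq:round}, $\E Q(u)=d\,G(u)$. Let $D=\sup_{u>0}(Q(u)-d\,G(u))$. Put $\xi_i=\log_2(I(X_i)/V_i)$ and $s=\log_2u$, and write $\{\cdot\}$ for the fractional part. The $i$th term of $Q(u)$ equals
\[
-\lfloor s\rfloor-\lfloor\xi_i\rfloor-\mathbf1_{\{\xi_i\}\ge1-\{s\}}.
\]
It follows that
\[
D\le\sum_i\big(\E\lfloor\xi_i\rfloor-\lfloor\xi_i\rfloor\big)+d\sup|\hat F-F|,
\]
where $\hat F$ and $F$ are the empirical and true distribution functions of the $\{\xi_i\}$. The first sum has mean zero, so $\E D\le\sqrt{\pi d/2}$ by \eqref{eq:dkw}.

Let $H=1+\max_i|\Phi^{-1}(X_i)|$. For $0<t<T$, inequalities \eqref{eq:NK}, \eqref{eq:depth} and \eqref{eq:lip} give
\[
N\le Q(te^{-2tH})\le d\,G(t)+4d\,tH+D.
\]
The function $G$ is continuous. Letting $t\uparrow T$ and taking expectations, we obtain
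\begin{equation}\label{eq:three}
\E N\le d\,\E G(T)+4d\,\E[TH]+\sqrt{\pi d/2}.
\end{equation}
Proposition \ref{pro:mean} with $w=I(x)/\sqrt d$, followed by \eqref{eq:ent}, shows that
\[
\E G(T)\le\tfrac12\log_2d+2.0471-0.02618.
\]
Since $\PR(Z^2>z)\le e^{-z/2}$, we also have
\[
\E(H-1)^2\le\int_0^\infty\min(1,de^{-z/2})\,dz=2\ln(ed).
\]
As $\E T^2=4/d$, the Cauchy--Schwarz inequality bounds the middle term of \eqref{eq:three} by $8\sqrt d\,(1+\sqrt{2\ln(ed)})$. Finally, $8+8\sqrt2+\sqrt{\pi/2}<21$.
\end{proof}

No better analysis of $\ALT_n$ could give this theorem. Let $f$ equal $1-\eps$ where $\min_{i\le n}x_i>\eps$, and zero elsewhere. Then $U=(\eps,1)^d$. If $2^{-k}>\eps$, every cell of side $2^{-k}$ that touches a face $x_i=0$ is crossed. So $\ALT_n$ is still running after $kd$ cuts with probability $1-(1-2^{-k})^d$. Letting $\eps\to0$ shows that its worst-case cost is within $d$ of the right side of \eqref{eq:alt}. That cost is therefore $d\log_2d+O(d)$, asymptotically twice the bound of Theorem \ref{ub:thm}.

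\section{A lower bound for $\calB(n)$}\label{lb}

Our hard instance asks for the sign of $\sum_i\psi(X_i)$. We choose $\psi$ so that $\psi(X_i)$ is roughly Gaussian and every slope of $\psi$ is a power of two. The first property nearly recovers the constant in \eqref{eq:ent}. The second forces every algorithm to pay the rounding cost $\rho$ in \eqref{eq:rho}.

Let $\alpha_0=11$, $\alpha_1=18$, $\alpha_2=23$, and $\alpha_j=18+3j$ for $j\ge3$. Summing the series gives
\begin{gather*}
\sum_{j\ge0}2^{-j}\alpha_j=\frac{133}4,\qquad\sum_{j\ge0}2^{-j}\alpha_j^3=\frac{57937}4,\\
\sum_{j\ge1}j2^{-j}(\alpha_j-\alpha_{j-1})=\frac{75}8.
\end{gather*}
Put $a_j=4\alpha_j/133$ and $a_{-1}=0$, and define
\[
p(y)=2^{-j}\quad\text{for }a_{j-1}\le|y|<a_j,\ j\ge0.
\]
Equivalently, $p=\sum_{j\ge0}2^{-j-1}\mathbf1_{(-a_j,a_j)}$. By the first two sums, $p$ is a probability density with mean zero and variance
\[
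\sigma^2=\frac13\sum_{j\ge0}2^{-j}a_j^3=\frac{926992}{7057911}=0.1313408\ldots.
\]
In particular, $e\sigma<1$ and $-\log_2\sigma>1.4643$.

Let $P$ be the distribution function of $p$, and let $\psi=P^{-1}:(0,1)\to\R$. Define the integer $\lambda(x)\ge0$ by $p(\psi(x))=2^{-\lambda(x)}$. Then $\psi$ is continuous and piecewise linear, with slope $2^{\lambda(x)}$ at $x$. The third sum gives
\begin{equation}\label{eq:lambda}
\E\lambda(X_1)=75/133>0.5639.
\end{equation}
Define $f_n\in\calF_n$ by
\[
f_n(x_1,\ldots,x_n)=P\big(\psi(x_1)+\cdots+\psi(x_n)\big),
\]
with value zero if some coordinate is zero. Since $\psi(1-x)=-\psi(x)$, the region \eqref{eq:U} is $U=\{x:\sum_{i=1}^d\psi(x_i)>0\}$. We write $S=\sum_{i=1}^d\psi(X_i)$, so that $\E|S|\le\sigma\sqrt d$.

\begin{pro}\label{lb:pro}
Let $A\in\calA_n$ satisfy $\E|A(f_n)|<\infty$. Let $J_1\times\cdots\times J_d$ be its final feasible set, and let $m_i$ be the minimum of $\lambda$ on $J_i\cap(0,1)$. There are independent uniform variables $W_1,\ldots,W_d$ on $[0,1]$, which are functions of $X$, whose sum $W$ satisfies
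\begin{equation}\label{eq:lb}
\E|A(f_n)|\ge\sum_{i=1}^d\E m_i+d\,\E\Lambda\big(|S|/W\big).
\end{equation}
Moreover, $\sum_i\E|J_i|\le2\sigma\sqrt d$.
\end{pro}

\begin{proof}
Call the final feasible set $B$, and write $J_i=[l_i,r_i)$, with depth $k_i$. The possible values of $B$ partition the cube up to a null set, and conditionally on $B$ the point $X$ is uniform in $B$. Put $q_i=2^{m_i-k_i}$, which is determined by $B$.

Suppose first that $B\setminus U$ is null. By continuity, $\sum_i\psi(x_i)\ge0$ throughout the interior of $B$. Approaching the lower corner shows that all $l_i$ are positive and that $\sum_i\psi(l_i)\ge0$. With $W_i=(X_i-l_i)/|J_i|$, we get
\[
S\ge\sum_i\big(\psi(X_i)-\psi(l_i)\big)\ge\sum_iq_iW_i.
\]
Otherwise $B\cap U$ is null. We then use the upper corner and $W_i=(r_i-X_i)/|J_i|$ to get the same lower bound on $-S$. In both cases,
\begin{equation}\label{eq:cert}
\sum_iq_iW_i\le|S|,
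\end{equation}
and conditionally on $B$ the $W_i$ are independent and uniform. Since $q_i\ge|J_i|$, taking expectations in \eqref{eq:cert} proves the last claim.

Because $\Lambda$ is convex and decreasing, \eqref{eq:cert} also gives
\[
\sum_i\frac{W_i}W\Lambda(q_i)\ge\Lambda\Big(\sum_i\frac{W_i}Wq_i\Big)\ge\Lambda\Big(\frac{|S|}W\Big).
\]
Each $q_i$ is a power of two, so $\Lambda(q_i)=k_i-m_i$. This is integrable, since $0\le m_i\le\lambda(X_i)$. By symmetry, $\E[W_i/W\mid B]=1/d$. Taking expectations and using $|A(f_n)|=\sum_ik_i$ proves \eqref{eq:lb}.
\end{proof}

\begin{thm}\label{lb:thm}
For every $n\ge1$ and $A\in\calA_n$, we have $\E|A(f_n)|\ge\frac12d\log_2d$. For all sufficiently large $n$ and every $A\in\calA_n$,
\[
\E|A(f_n)|\ge\tfrac12d\log_2d+2.0017\,d.
\]
Consequently, $\calB(n)$ obeys the same bounds.
\end{thm}

\begin{proof}
We may assume that the expected cost is finite and apply Proposition \ref{lb:pro}. The inequality of arithmetic and geometric means gives
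\begin{equation}\label{eq:amgm}
0\le\ln(d/W)\le-\frac1d\sum_i\ln W_i.
\end{equation}
Thus $\E\ln W\ge\ln d-1$, while $\E\ln|S|\le\ln(\sigma\sqrt d)$ by Jensen's inequality. Using $m_i\ge0$ and $\Lambda(w)\ge-\log_2w$ in \eqref{eq:lb}, we obtain
\[
\E|A(f_n)|\ge d\log_2\frac{\sqrt d}{e\sigma}\ge\tfrac12d\log_2d.
\]

For the second bound, take any sequence of algorithms of finite expected cost, one for each $n$. We treat the two terms of \eqref{eq:lb} in turn.

Fix an integer $j\ge1$ and $\eta>0$. The set $\{x:\lambda(x)<j\}$ is an interval. If $m_i<j\le\lambda(X_i)$, then $X_i$ is outside this interval but within distance $|J_i|$ of it. This event has probability at most $2\eta+\PR(|J_i|>\eta)$. Markov's inequality and Proposition \ref{lb:pro} give
\[
\frac1d\sum_i\PR(m_i\ge j)\ge\PR(\lambda(X_1)\ge j)-2\eta-\frac{2\sigma}{\eta\sqrt d}.
\]
Take $\eta=d^{-1/4}$, let $d\to\infty$, and sum over $j$ using Fatou's lemma. The result is
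\begin{equation}\label{eq:first}
\liminf_{d\to\infty}\frac1d\sum_i\E m_i\ge\E\lambda(X_1).
\end{equation}

Next, write $|S|/W=2w_d\zeta_d$, where
\[
w_d=\frac\sigma{\sqrt d},\qquad\zeta_d=\frac{|S|}{\sigma\sqrt d}\cdot\frac d{2W}.
\]
By the central limit theorem, the law of large numbers and Slutsky's theorem, $\log_2\zeta_d$ converges in distribution to $\log_2|Z|$. No independence between $S$ and $W$ is needed here. The positive part of $\ln\zeta_d$ is at most $|S|/(\sigma\sqrt d)+\ln(d/W)$, which is bounded in $L^2$ by \eqref{eq:amgm}. Uniform integrability of the positive parts and Fatou's lemma for the negative parts yield
\[
\limsup_{d\to\infty}\E\log_2\zeta_d\le\E\log_2|Z|.
\]
The translates of $\rho$ are uniformly bounded and uniformly Lipschitz, so convergence in distribution also yields
\[
\sup_s\big|\E\rho(s+\log_2\zeta_d)-\E\rho(s+\log_2|Z|)\big|\to0.
\]
By \eqref{eq:rho} and Proposition \ref{pro:mean}, we conclude that
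\begin{align*}
\E\Lambda(|S|/W)&\ge\E\Lambda(2w_d|Z|)-o(1)\\
&\ge\tfrac12\log_2d-\log_2\sigma-0.02647-o(1).
\end{align*}
Combining this with \eqref{eq:lambda}, \eqref{eq:lb} and \eqref{eq:first} gives
\begin{multline*}
\liminf_{d\to\infty}\Big(\frac{\E|A(f_n)|}d-\tfrac12\log_2d\Big)\\
\ge0.5639+1.4643-0.02647>2.0017.
\end{multline*}
The sequence of algorithms was arbitrary, so the bound holds for all algorithms once $n$ is large enough.
\end{proof}

Since $d\log_2d=n\log_2n+O(\log n)$, Theorems \ref{ub:thm} and \ref{lb:thm} prove \eqref{eq:main}.

\section{The value of $\calB(1)$}\label{one}

We return to the original coordinates, without the reflection of $X_d$. For $n=1$, Theorem 1 of \cite{lw} states that every $f\in\calF_1$ satisfies
\[
\E|\ALT_1(f)|\le\sum_{k\ge0}\Big(\frac72\,2^{-k}-\frac32\,4^{-k}\Big)=5.
\]
We obtain a matching lower bound from functions just above the diagonal.

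\begin{thm}
$\calB(1)=5$.
\end{thm}

\begin{proof}
Fix an integer $M\ge1$ and $0<\eps<2^{-M}$, and let $f(x)=x+\eps(1-x)$. Call a dyadic rectangle $J_1\times J_2$, with $J_i=[l_i,r_i)$, \emph{live} if $l_1<r_2$ and $r_1\ge l_2$. A live rectangle obtained by at most $M$ cuts is crossed, because $f(l_1)\le l_1+\eps<r_2$ and $f(r_1)\ge f(l_2)>l_2$. In a live rectangle, either $r_1=l_2$, in which case we call it a \emph{corner}, or one of $J_1,J_2$ contains the other.

Define a potential $\Psi$ to be $0$ on rectangles that are not live and $2$ on corners. If $J_1\subseteq J_2$, set
\[
\Psi=2+3u+2w,\qquad u=|J_1|/|J_2|.
\]
Here $w=0$ if $r_1=r_2$. Otherwise $w=1/(m|J_2|)$, where $m$ is the denominator of $r_1$ in lowest terms. Either $(u,w)=(1,0)$ or $u,w\le\frac12$. Hence $u+w\le1$ and $\Psi\le5$. If $J_2\subseteq J_1$, define $\Psi$ through the reflection $(x_1,x_2)\mapsto(1-x_2,1-x_1)$. Up to endpoints, this reflection preserves live rectangles and corners. Both definitions give $5$ when $J_1=J_2$.

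We claim that whenever a cut splits $R$ into $R'$ and $R''$,
\begin{equation}\label{eq:pot}
\Psi(R)\le1+\tfrac12\big(\Psi(R')+\Psi(R'')\big).
\end{equation}
This is trivial if $R$ is not live. It holds for a corner because one of its halves is a corner. By reflection, it remains to treat a cut of $J_1$ when $J_1\subseteq J_2$, and a cut of $J_2$ when $J_1\subsetneq J_2$.
\begin{itemize}
\item If $J_1$ is cut, the halves have parameters $(u/2,u/2)$ and $(u/2,w)$. The right side of \eqref{eq:pot} is $3+2u+w$, which is at least $\Psi(R)$ since $u+w\le1$.
\item If $J_2$ is cut and its midpoint is $r_1$, then $w=\frac12$. One half has parameters $(2u,0)$ and the other is a corner. The right side is $3+3u=\Psi(R)$.
\item If $J_2$ is cut and its midpoint is not $r_1$, one half has parameters $(2u,2w)$. The right side is at least $2+3u+2w=\Psi(R)$.
\end{itemize}

Let $N$ be the number of cuts made by any algorithm on $f$, and let $R_\ell$ be its feasible set after $\min(N,\ell)$ cuts. By \eqref{eq:pot}, the expectation of $\min(N,\ell)+\Psi(R_\ell)$ is nondecreasing in $\ell$. It equals $5$ at $\ell=0$. If $N\le M$, then $R_M$ is not crossed, so it is not live and $\Psi(R_M)=0$. Therefore
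\[
5\le\E N+5\,\PR(N>M)\le(1+5/M)\,\E N.
\]
Thus $\calB(1)\ge5/(1+5/M)$ for every $M$, and so $\calB(1)\ge5$.
\end{proof}

\section{Conclusion}

For an increasing function of $n$ variables, the optimal worst-case cost of one accept-or-reject decision is $\frac12n\log_2n+\Theta(n)$ expected bits. A greedy rule on the Gaussian scale comes within $0.02n$ bits of the optimum for large $n$. Cyclic cutting has the optimal worst-case cost when $n=1$, but loses a factor of two as $n$ grows.

We have not determined the linear term exactly. All limit points of $(\calB(n)-\frac12n\log_2n)/n$ lie in $[2.001,2.021]$, and we do not know whether this sequence converges. The periodic term in \eqref{eq:rho} suggests that it may oscillate slightly with $\log_2n$. The exact values of $\calB(n)$ for $n\ge2$ also remain open.

\end{document}
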